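\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{corrol}[theo]{Corollary}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fin}{\hfill$\square$\medskip}

\title{Multiple Operator-valued Kernel Learning\\ with a Cube-Root Number of Single-Kernel Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
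Multiple kernel learning algorithms repeatedly train a predictor with a fixed kernel. We determine, up to logarithmic factors, how many such fits are needed, when a fit may include one explicit feature per kernel weight. For the square loss, a fit is one linear system with several right-hand sides, as in an interior-point iteration. We show that a combination of $M$ operator-valued kernels can be learned to relative accuracy $\eps$ with $O(M^{1/3}\log^3M\,\log(M/\eps))$ fits, for an arbitrary convex loss and an arbitrary convex constraint on the weights. Interior-point methods give $\sqrt M\log(M/\eps)$, and earlier cube-root bounds for related problems grow polynomially in $1/\eps$. Our bound does not depend on the kernels, the data or the regularization parameter. It extends to matrix weights, which learn input and output kernels jointly. Under an $\ell_r$-norm constraint the exponent is $1/(2r+1)$, and we prove that this exponent is optimal for every $r\ge1$.

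\medskip\noindent\textbf{Keywords:} operator-valued kernels, multiple kernel learning, output kernel learning, oracle complexity, interior-point methods.
\end{abstract}

\section{Introduction}

Operator-valued kernels allow kernel methods to predict vectors, curves and other structured objects~\cite{MP05}. As in the scalar case, the result depends on the kernel, and multiple kernel learning (MKL) selects it from the data as a weighted sum of $M$ candidates~\cite{Lan04}. Kadri, Rakotomamonjy, Bach and Preux~\cite{Kad12} brought this approach to functional responses under the name MovKL. In their algorithm the update of the $M$ weights is a closed formula. Almost all the work goes into a linear system in a sum of block operator matrices, which has to be solved again whenever the weights change. The cost of the method is therefore governed by the number of these systems, for which they give no bound.

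This paper asks how small that number can be. We look for a bound that holds for all kernels and all data, since kernel operators on function spaces are typically very badly conditioned.

Many MKL algorithms are built around a single-kernel solver~\cite{Son06,Rak08,CR08,Klo11}. Fast convergence has been proved under assumptions on the kernels~\cite{JYM13}, or for outer iterations that are themselves problems in all the kernels~\cite{ST11}. To our knowledge, the best data-independent bound at high accuracy for an $\ell_1$ constraint comes from the formulation as a quadratically constrained program~\cite{Lan04}. For the square loss, an interior-point method solves it in $O(\sqrt M\log(M/\eps))$ iterations~\cite{NN94}. Each iteration solves one ridge system with $O(M)$ right-hand sides.

Smaller exponents are known for related regression problems. Following~\cite{Chr11}, grouped least squares was solved with about $M^{1/3}\eps^{-8/3}$ linear systems~\cite{CMMP13}. About $M^{1/3}\eps^{-2/3}$ systems suffice for $\ell_\infty$ regression and its group version~\cite{EV19,Car20,MP26}. These methods use one right-hand side at a time, but their bounds exceed $\sqrt M$ once $\eps<M^{-1/4}$. For $\ell_q$ regression with fixed $2<q<\infty$, high accuracy is reached with exponent $(q-2)/(3q-2)$ and constants that grow with $q$~\cite{AKPS19,MP26}. With $q=2r/(r-1)$ this is the exponent $1/(2r+1)$ found below, but those results exclude $r=1$ and general constraints. Finally, Vladu~\cite{Vla25} obtained a cube-root interior-point method for nonnegative quadratic programs whose matrix is an M-matrix.

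We show that the cube root holds at high accuracy with no assumption on the kernels. The contributions are as follows:
\begin{itemize}
\item we describe a model that counts single-kernel fits and covers scalar and matrix kernel weights (Section~\ref{sec:PS});
\item we give an algorithm that uses $O(M^{1/3}\log^3M\log(M/\eps))$ fits for any convex loss and any convex set of weights, with exponent $1/(2r+1)$ under an $\ell_r$-norm constraint (Section~\ref{sec:alg});
\item we deduce a bound of the same order for minimizing the maximum of $M$ convex quadratic functions (Section~\ref{sec:alg});
\item we prove that the exponents are optimal, even for constant accuracy and with any number of right-hand sides per system (Section~\ref{sec:low}).
\end{itemize}

Our algorithm uses the gradient mapping for minimax problems~\cite[Section 2.3]{Nes04}, entropic smoothing~\cite{Nes05}, the accelerated proximal point method~\cite{Gul92,LMH15} and the logarithmic barrier. Two further arguments give the result. The first shows that the weights move so slowly along the accelerated iteration that each kernel is a good preconditioner for the next. The second uses the barrier only to rescale the weights each time the error has decreased by a constant factor.

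\section{Problem Setting}\label{sec:PS}

We first fix notation, then state the learning problem and the operations that we count.

\subsection{Notation and preliminaries}

The outputs lie in a real Hilbert space $\mathcal G_y$, the training inputs are $x=(x_1,\dots,x_n)$, and $\cH=\mathcal G_y^n$. The loss $\cE:\cH\to[0,\infty)$ is a convex function of the predictions, bounded on bounded sets. It includes the labels and the regularization parameter. Put
\[
\phi(\alpha)=\sup_{p\in\cH}\{-2\langle\alpha,p\rangle-\cE(p)\}.
\]
This function is proper, convex and lower semicontinuous (l.s.c.). It is also supercoercive, meaning that $\phi(\alpha)/\|\alpha\|_\cH\to\infty$ as $\|\alpha\|_\cH\to\infty$. For the square loss $\cE(p)=\|y-p\|_\cH^2/\lambda$ we have $\phi(\alpha)=\lambda\|\alpha\|_\cH^2-2\langle y,\alpha\rangle$.

Let $\cA$ be the space of real symmetric $m\times m$ matrices with a fixed block-diagonal pattern, and let $\cA_+$ be its positive semidefinite cone. Scalar functions act on matrices through their eigenvalues. To each $D\in\cA_+$ corresponds an operator-valued kernel $K(D)$, linear in $D$. Its block operator kernel matrix $\K(D)$ is a bounded positive semidefinite operator on $\cH$. We extend $\K$ linearly to $\cA$ and define the seminorm
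\[
\|\alpha\|_D^2=\langle\K(D)\alpha,\alpha\rangle,\qquad D\in\cA_+ .
\]
For $r\ge1$, the map $S\mapsto S^{1/r}$ is operator monotone and operator concave~\cite[Chapter V]{Bha97}. We also use the Araki--Lieb--Thirring inequality~\cite{Ara90}:
\begin{equation}\label{alt}
\tr\big((XYX)^r\big)\le\tr(X^rY^rX^r)\qquad(X,Y\succeq0,\ r\ge1).
\end{equation}

\subsection{Kernel learning in dual variables}

By Fenchel duality, the regularized training error of the kernel $K(D)$ is
\begin{equation}\label{J}
J(D)=\min_f\ \|f\|^2_{K(D)}+\cE(f(x))=-\min_{\alpha\in\cH}\big\{\phi(\alpha)+\|\alpha\|_D^2\big\},
\end{equation}
where $f$ ranges over the reproducing kernel Hilbert space of $K(D)$. The function $J$ is finite, nonnegative, convex, l.s.c.\ and nonincreasing on $\cA_+$.

Let $1\le r<\infty$, and let $\cS\subset\cA_+$ be a compact convex set containing a positive definite matrix. The problem is to compute
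\begin{equation}\label{prob}
J^*=\min_{S\in\cS}\tJ(S),\qquad \tJ(S)=J(S^{1/r}).
\end{equation}
Operator concavity makes $\tJ$ convex. Two cases are of main interest.

\textbf{Case 1: finitely many fixed kernels.} Here $\cA$ is diagonal, $m=M$ and $\K(d)=\sum_kd_k\K_k$. The choice $\cS=\{S\in\cA_+:\tr S\le1\}$ gives the constraint $\sum_kd_k^r\le1$, and with the square loss this is MovKL. With $r=1$, the weights may be restricted to any set $\cS$ as above.

\textbf{Case 2: input and output kernels learned together.} Here $K(D)=\sum_{k=1}^MG_k\,\Pi_kD_k\Pi_k^*$, where the $G_k$ are scalar kernels, the maps $\Pi_k:\mathbb R^p\to\mathcal G_y$ are fixed, and the $p\times p$ blocks $D_k$ are learned. Then $m=Mp$. For $M=1$ these are constrained forms of multi-task feature learning and output kernel learning~\cite{AEP08,Din11}.

\subsection{Single-kernel fits}

\begin{de}[round]
A round consists of one operation of each of the following kinds.
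\begin{enumerate}[i.]
\item A \emph{product}: choose $\alpha\in\cH$ and obtain the linear map $U\mapsto\K(U)\alpha$.
\item A \emph{fit}: choose $B\in\cA_+$, a nonempty compact convex set $\cU\subset\cA$, an affine map $z:\cA\to\cH$ and a convex l.s.c.\ function $\psi:\cU\to\mathbb R$. Obtain a saddle point on $\cH\times\cU$ of
\[
\phi(\alpha)+\|\alpha\|_B^2+2\langle z(U),\alpha\rangle-\psi(U).
\]
\end{enumerate}
\end{de}
In Case 1, a product returns $\K_1\alpha,\dots,\K_M\alpha$. A fit is the dual form of
\[
\min_{f,\;U\in\cU}\ \|f\|^2_{K(B)}+\cE\big(f(x)+z(U)\big)+\psi(U),
\]
which is a learning problem with the \emph{fixed} kernel $K(B)$ and $\dim\cA$ explicit features. For the square loss, it is computed by applying $(\K(B)+\lambda I)^{-1}$ to $1+\dim\cA$ vectors and then solving a convex problem in $U$ alone. An iteration of the algorithm of~\cite{Kad12}, or of an interior-point method for MovKL, takes $O(1)$ rounds.

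The kernels are accessed only through rounds. Vector operations and convex problems in the weights alone are not counted. All operations are exact unless stated otherwise.

The subproblems that we meet have the form
\begin{equation}\label{adm}
\cL(\alpha,U)=\phi(\alpha)+\|\alpha\|^2_{U+\tau I}+2\langle z(U),\alpha\rangle-\rho(U),\qquad U\in\cU,
\end{equation}
where $\tau\ge0$, the set $\cU\subset\cA_+$ is nonempty, compact and convex, $z$ is affine, and $\rho:\cU\to\mathbb R$ is convex and l.s.c. We write $F(\alpha)=\max_U\cL(\alpha,U)$ and $G(U)=\min_\alpha\cL(\alpha,U)$. A saddle point exists (Appendix~\ref{app:A}). We denote any fixed one by $(\alpha^*,U^*)$, and its value by $F^*$.

\section{Solving the Kernel Learning Problem}\label{sec:alg}

\begin{theo}\label{main}
For $0<\eps<1$, Algorithm 1 returns $W\in\cS$ with $\tJ(W)\le(1+\eps)J^*$ after at most
\[
C\,m^{1/(2r+1)}\log^3(2m)\,\log(2m/\eps)
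\]
rounds, where $C$ is an absolute constant.
\end{theo}

\subsection{Rescaling the weights}

The outer loop maintains an error bound $\Gamma$ and a matrix $W$ that gives the scale of all nearly optimal weights.

\begin{de}[centered pair]
Let $W\in\cS$ be positive definite and $\Gamma>0$. The pair $(W,\Gamma)$ is centered if $\tJ(W)\le J^*+\Gamma$, and if $\tr(W^{-1}S)\le36m$ for every $S\in\cS$ with $\tJ(S)\le J^*+\Gamma$.
\end{de}

Given such a pair, put $\mu=\Gamma/(8m)$, $P=(W/2)^{1/(2r)}$ and
\begin{gather*}
\cS_W=\tfrac12(W+\cS),\qquad \cS'=\{S\in\cS_W:\tr(W^{-1}S)\le36m\},\\
U_S=P^{-1}S^{1/r}P^{-1},\qquad \cC=\{(U,S)\in\cA\times\cS':\ I\preceq U\preceq U_S\}.
\end{gather*}
Let $\cU$ be the projection of $\cC$ on its first component, and define
\begin{equation}\label{stage}
\rho(U)=\min_{S:(U,S)\in\cC}(-\mu\log\det S),\qquad
\cL(\alpha,U)=\phi(\alpha)+\|\alpha\|^2_{PUP}-\rho(U).
\end{equation}
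This has the form~\eqref{adm}, with $\tau=0$, for the rescaled map $U\mapsto\K(PUP)$. A round for the rescaled map is a round for $\K$.

\begin{center}\small
\begin{tabular}{p{0.92\linewidth}}
\hline
\textbf{Algorithm 1}\quad Kernel learning by rescaling\\
\hline
$W\leftarrow\arg\max_{S\in\cS}\log\det S$;\quad $\Gamma\leftarrow\tJ(W)$;\quad \textbf{if} $\Gamma=0$ \textbf{return} $W$\\
$N\leftarrow\lceil(72m)^{1/(2r+1)}\rceil$\\
\textbf{repeat} $\lceil\log_{4/3}(m/\eps)\rceil$ times\\
\quad $U\leftarrow$ weights returned by Algorithm 2 on~\eqref{stage}, with $U^{\rm in}=2^{1/r}I$, $g=2\Gamma$, $\delta=1/(160m)$\\
\quad $W\leftarrow$ a matrix $S$ attaining $\rho(U)$;\quad $\Gamma\leftarrow3\Gamma/4$\\
\textbf{return} $W$\\
\hline
\end{tabular}
\end{center}

Appendix~\ref{app:C} shows that the pair stays centered. It also shows that $\cU$ is contained in
\[
\cW_N=\{U\in\cA:\ U\succeq I,\ \ \tr(U-N^2I)_+\le N^3\}.
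\]
Theorem~\ref{main} then follows from the next result.

\begin{prop}\label{core}
Let $N\ge2$, and let $\cL$ have the form~\eqref{adm} with $\tau=0$ and $\cU\subset\cW_N$. Let $U^{\rm in}\in\cU$ and $g>0$ satisfy $F^*-G(U^{\rm in})\le g$, and let $0<\delta<1$. In $O(N\log^2N\log(N/\delta))$ rounds, Algorithm 2 returns $(\alpha,U)$ with
\[
\|\alpha-\alpha^*\|_I^2\le\delta g,\qquad F^*-G(U)\le\delta g .
\]
\end{prop}

\subsection{Solving the rescaled problem}

Suppose that $B\in\cA_+$ and $\kappa\ge1$ satisfy
\begin{equation}\label{sand}
B/\kappa\preceq U+\tau I\preceq B\qquad\text{for all }U\in\cU .
\end{equation}
A \emph{$B$-step} from $\alpha\in\cH$ returns a saddle point $(\alpha^+,U^+)$ of
\begin{equation}\label{step}
(\beta,U)\longmapsto\cL(\beta,U)+\|\beta-\alpha\|^2_{B-U-\tau I}.
\end{equation}
Apart from $\phi$, the part of~\eqref{step} that is quadratic in $\beta$ equals $\|\beta\|_B^2$. Thus a step consists of a product with $\alpha$ and a fit.

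\begin{lem}\label{lstep}
Under~\eqref{sand}, a $B$-step satisfies
\begin{enumerate}[(a)]
\item $F(\alpha^+)-F^*+\|\alpha^+-\alpha^*\|_B^2\le(1-1/\kappa)\|\alpha-\alpha^*\|_B^2$;
\item $F^*-G(U^+)\le\kappa\|\alpha^+-\alpha\|_B^2$;
\item $\|\alpha-\alpha^*\|_B/(2\kappa)\le\|\alpha^+-\alpha\|_B\le2\|\alpha-\alpha^*\|_B$.
\end{enumerate}
\end{lem}

On $\cW_N$ we have $I\preceq U\preceq2N^3I$. Acceleration with a fixed $B$ would therefore take about $N^{3/2}$ steps, which is $\sqrt m$ when $r=1$. To do better we let $B$ follow the weights, and we slow the weights down with an entropy that acts only above the level $N^2$. Put
\[
\chi(s)=\int_0^s\log\max(1,v/N^2)\,dv,\qquad h(U)=\tr\chi(U),\qquad\sigma(s)=\max(1,\sqrt s/N).
\]
The parameters are
\[
\bar h=N^3\log(2N),\qquad
\gamma_t=4N^3g\Big(1-\frac1{2N}\Big)^t,\qquad
\eta_t=\frac{\gamma_t}{4\bar h},\qquad
\zeta_t=\frac{\sqrt{\gamma_t}}{100N^2}.
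\]
Iteration $t$ chooses a point $c_t$ and approximately solves the saddle problem for
\begin{equation}\label{prox}
\cL_t(\alpha,U)=\cL(\alpha,U)-\eta_th(U)+(N^2-1)\|\alpha-c_t\|_I^2 .
\end{equation}
After one product with $c_t$, this is an explicit problem of the form~\eqref{adm} with $\tau=N^2-1$.

\begin{center}\small
\begin{tabular}{p{0.92\linewidth}}
\hline
\textbf{Algorithm 2}\quad Acceleration with a moving preconditioner\\
\hline
$\alpha^{\rm in}\leftarrow$ a minimizer of $\cL(\cdot,U^{\rm in})$\\
$p_0\leftarrow$ first component of a $2N^3I$-step for $\cL$ from $\alpha^{\rm in}$;\quad $\hat p_{-1},\hat p_0\leftarrow p_0$\\
$\hat U_0\leftarrow$ a maximizer of $\cL(p_0,\cdot)-\eta_0h$ on $\cU$\\
\textbf{for} $t=1,\dots,t_f=\lceil2N\log(256N^9/\delta)\rceil$\\
\quad $c_t\leftarrow\hat p_{t-1}+\frac{N-1}{N+1}(\hat p_{t-1}-\hat p_{t-2})$\\
\quad \textbf{for} $b=1,2,4,\dots$\\
\qquad $B_b\leftarrow4N^2\big(\sigma(\hat U_{t-1})^2+b^2I\big)$\\
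\qquad $\cU_b\leftarrow\{U\in\cU:\ B_b/(20b^2)\preceq U+(N^2-1)I\preceq B_b\}$\\
\qquad $\hat p_t\leftarrow$ result of $\lceil20b^2\log(10^7N^7)\rceil$ successive $B_b$-steps for $\cL_t$ on $\cU_b$, from $c_t$\\
\qquad $(p^+,\hat U_t)\leftarrow$ a $3N^3I$-step for $\cL_t$ on $\cU$, from $\hat p_t$\\
\qquad \textbf{if} $\|p^+-\hat p_t\|_I\le\zeta_t/(6N)$ \textbf{then} leave the loop on $b$\\
$U\leftarrow$ second component of a $2N^3I$-step for $\cL$ from $\hat p_{t_f}$\\
\textbf{return} $(\hat p_{t_f},U)$\\
\hline
\end{tabular}
\end{center}

The proof of Proposition~\ref{core} is in Appendix~\ref{app:B} and has two parts. Let $U_t$ be the exact weights of~\eqref{prox}. First, iteration $t$ costs $O\big((1+\|\sigma(U_t)-\sigma(U_{t-1})\|_F^2)\log N\big)$ rounds. Second, the potential that proves acceleration also controls the movement of the weights:
\begin{equation}\label{move}
\sum_{t=1}^{t_f}\|\sigma(U_t)-\sigma(U_{t-1})\|_F^2\le8(N+t_f)\log(2N).
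\end{equation}
Hence an iteration costs $O(\log^2N)$ rounds on average.

Proposition~\ref{core} allows linear terms that depend on $U$. This gives the following consequence outside kernel learning.

\begin{corrol}\label{qc}
Let $\phi$ be any proper, convex, l.s.c.\ and supercoercive function, for instance the indicator of a bounded closed convex set. Let $q_k(\alpha)=\langle\K_k\alpha,\alpha\rangle+2\langle z_k,\alpha\rangle+s_k$, with $\K_k\succeq0$, for $k\le M$. Suppose that $\Gamma_0>0$ is a known upper bound on
\[
\min\big(\phi+\max_kq_k\big)-\min\Big(\phi+\frac1M\sum_kq_k\Big).
\]
Then $\phi+\max_kq_k$ can be minimized to within $\eps\Gamma_0$ in $O(M^{1/3}\log^3(2M)\log(2/\eps))$ rounds.
\end{corrol}

\section{Lower Bounds}\label{sec:low}

We now consider MovKL itself, with the square loss, $\lambda=1$ and the constraint $\|d\|_r\le1$. Thus $J(d)=\langle y,(I+\K(d))^{-1}y\rangle$. There is one training example, and $\cH=\mathcal G_y$ is infinite-dimensional.

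We give the algorithm stronger operations than before. A \emph{query} names a finite set $Z\subset\cH$ of any size. A product query returns $\K_kz$ for all $k$ and all $z\in Z$. A solve query also names $w\in\mathbb R_+^M$, and returns $(I+\K(w))^{-1}z$ for all $z\in Z$. Two queries simulate a round. Let $M\ge2$ and $L=\lfloor M^{1/(2r+1)}\rfloor$.

\begin{theo}\label{det}
For every deterministic algorithm that makes at most $R$ queries, there are $M$ kernels on which its feasible output $\hat d$ satisfies
\[
J(\hat d)\ge\frac{L}{108(R+1)}\,J^* .
\]
Each $\K_k$ is the identity or the identity plus a positive operator of rank one.
\end{theo}

By Theorems~\ref{main} and~\ref{det}, the number of rounds needed for $\ell_r$-norm MovKL is $M^{1/(2r+1)}$ up to logarithmic factors, at every accuracy between a constant and $M^{-O(1)}$. It is $M^{1/3}$ for the $\ell_1$ constraint and $M^{1/5}$ for the $\ell_2$ constraint.

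If the answers have finite precision, the lower bound extends to randomized and parallel algorithms. Call an oracle \emph{$\nu$-accurate} if every vector it returns has relative error at most $\nu$ in $\cH$.

\begin{theo}\label{rand}
Let $0<\nu<1$. Consider a randomized algorithm that submits $R$ successive batches, each containing at most $Q$ single-vector queries with possibly different weights. Put $l=\lceil\log_2(8M^3Q/\nu)\rceil$. There are $M$ kernels and a $\nu$-accurate oracle for which, with probability at least $1/2$,
\[
J(\hat d)\ge\frac{L}{144(Rl+1)}\,J^* .
\]
\end{theo}

The proofs are in Appendix~\ref{app:D}. They follow the resisting-oracle and random-rotation methods~\cite{NY83,WS16}. A path with $L$ edges is hidden among the $M$ kernels. A solve can cross many edges only by giving them large weights, and the algorithm does not yet know which kernels carry them.

\section{Conclusion}

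Learning $M$ kernel weights under any convex constraint takes about $M^{1/3}$ single-kernel fits for each digit of accuracy. Under an $\ell_r$-norm constraint it takes about $M^{1/(2r+1)}$, and these exponents cannot be improved.

The results count rounds, not arithmetic operations. They are most relevant when $\cH$ is much larger than the space of weights, as with functional responses, and when one factorization serves many right-hand sides. They do not give a faster algorithm for linear programming, where the problem in the weights is as hard as the original one. We have not analyzed inexact fits, tuned the constants or run experiments. We also leave open which of the logarithmic factors are necessary.

\section*{Appendix}
\appendix

\section{Saddle Points and the Basic Step}\label{app:A}

The function~\eqref{adm} is convex in $\alpha$ on the domain of $\phi$. It is concave and upper semicontinuous in $U$ on a compact convex set. The minimax theorem~\cite{Fan53} gives $\inf F=\max G$. Since $F$ is convex, l.s.c.\ and coercive, its infimum is attained. So a saddle point exists. The same argument applies to a fit.

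For a differentiable convex function $h$, write $\Delta_h(U,V)=h(U)-h(V)-\langle\nabla h(V),U-V\rangle$. If $f$ is convex and $V$ minimizes $f+h$ on a convex set, first-order optimality gives, on that set,
\begin{equation}\label{breg}
(f+h)(U)\ge(f+h)(V)+\Delta_h(U,V).
\end{equation}
We use this with the entropy, with $-\log\det$, and with squared seminorms on $\cH$. For the latter, $\Delta$ is the squared seminorm of the difference.

\medskip\noindent\textit{Proof of Lemma~\ref{lstep}.}
Let $v$ be the saddle value of~\eqref{step}. By~\eqref{sand}, we have $0\preceq B-U-\tau I\preceq(1-1/\kappa)B$ on $\cU$. The first inequality gives $v\ge F(\alpha^+)\ge F^*$. The second, with~\eqref{breg}, gives for all $\beta$
\[
v+\|\beta-\alpha^+\|_B^2\le\cL(\beta,U^+)+(1-1/\kappa)\|\beta-\alpha\|_B^2 .
\]
Taking $\beta=\alpha^*$ and using $\cL(\alpha^*,U^+)\le F^*$ proves (a). Next, with $s=\|\beta-\alpha\|_B$ and $a=\|\alpha^+-\alpha\|_B$,
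\[
\cL(\beta,U^+)\ge v+(s-a)^2-(1-1/\kappa)s^2\ge F^*-(\kappa-1)a^2,
\]
which proves (b). Finally, (a) implies $\|\alpha^+-\alpha^*\|_B\le(1-\frac1{2\kappa})\|\alpha-\alpha^*\|_B$, and (c) follows from the triangle inequality.\fin

\section{Convergence of Algorithm 2}\label{app:B}

In this section $\|\cdot\|=\|\cdot\|_I$, $\tau=N^2-1$ and $\theta=1/N$. For $t\ge1$, fix a saddle point $(p_t,U_t)$ of $\cL_t$ on $\cH\times\cU$. Put $U_0=\hat U_0$ and $p_{-1}=p_0$.

\begin{lem}\label{ent}
For $U,V\in\cW_N$ we have $0\le h(U)\le\bar h$ and $\Delta_h(U,V)\ge N^2\|\sigma(U)-\sigma(V)\|_F^2$.
\end{lem}
\textit{Proof.}
For $s\le2N^3$ we have $0\le\chi(s)\le(s-N^2)_+\log(2N)$, which gives the first claim. The function $\chi$ is convex and $C^1$, so $h$ is convex with gradient $\chi'(U)$.

For scalars $u,v\ge1$, put $a=\max(u,N^2)$ and $b=\max(v,N^2)$. Since $\chi''(s)=s^{-1}\mathbf 1_{s>N^2}$,
\[
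\Delta_\chi(u,v)=\int_v^u(u-s)\chi''(s)\,ds\ \ge\ \int_b^a\frac{a-s}{s}\,ds=a\log\frac ab-a+b\ \ge\ (\sqrt a-\sqrt b)^2 .
\]
The last step uses $\log(a/b)\ge2(1-\sqrt{b/a})$. The right side equals $N^2(\sigma(u)-\sigma(v))^2$.

Now let $(u_i,e_i)$ and $(v_j,e'_j)$ be orthonormal eigensystems of $U$ and $V$. Expanding the traces gives
\[
\Delta_h(U,V)=\sum_{i,j}\langle e_i,e_j'\rangle^2\Delta_\chi(u_i,v_j),\qquad
\|\sigma(U)-\sigma(V)\|_F^2=\sum_{i,j}\langle e_i,e_j'\rangle^2(\sigma(u_i)-\sigma(v_j))^2 .
\]
The scalar inequality applies term by term.\fin

\begin{lem}[cost of one iteration]\label{inner}
Suppose that $\|c_t-p_t\|^2\le\gamma_t$, and put $a=\|\sigma(U_t)-\sigma(\hat U_{t-1})\|_{\rm op}$. The loop on $b$ ends after $O((1+a^2)\log N)$ rounds, and then
\begin{equation}\label{acc}
\|\hat p_t-p_t\|\le\zeta_t,\qquad\|\sigma(\hat U_t)-\sigma(U_t)\|_F\le1 .
\end{equation}
\end{lem}
\textit{Proof.}
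\textbf{The test implies~\eqref{acc}.} On $\cU$, condition~\eqref{sand} holds for $\cL_t$ with $B=3N^3I$ and $\kappa=3N$. If the test is passed, Lemma~\ref{lstep}(c) gives $\|\hat p_t-p_t\|\le\zeta_t$. By~\eqref{breg} and Lemma~\ref{lstep}(b),
\[
\eta_t\Delta_h(\hat U_t,U_t)\le\cL_t(p_t,U_t)-\cL_t(p_t,\hat U_t)\le3N\cdot3N^3\cdot\frac{\zeta_t^2}{36N^2}=\frac{N^2\zeta_t^2}4 .
\]
Lemma~\ref{ent} then gives $\|\sigma(\hat U_t)-\sigma(U_t)\|_F^2\le\zeta_t^2/(4\eta_t)=\log(2N)/(10^4N)\le1$.

\textbf{The test is passed once $b\ge a$.} For $U\succeq I$ we have
\[
N^2I\preceq N^2\sigma(U)^2\preceq U+\tau I\preceq2N^2\sigma(U)^2 .
\]
If $X,Y$ are symmetric and $\|X-Y\|_{\rm op}\le b$, then $X^2\preceq2Y^2+2b^2I$. Therefore, if $\|\sigma(U)-\sigma(\hat U_{t-1})\|_{\rm op}\le b$ and $b\ge1$, then
\[
U+\tau I\preceq B_b\preceq4N^2\big(2\sigma(U)^2+3b^2I\big)\preceq20b^2(U+\tau I).
\]
In particular, the compact convex set $\cU_b$ always contains $\hat U_{t-1}$, so all steps are well defined.

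Let $b$ be the first value with $b\ge a$. Then $U_t\in\cU_b$, so $(p_t,U_t)$ is also a saddle point on $\cH\times\cU_b$. Since $I\preceq\sigma(U)\preceq\sqrt{2N}\,I$ on $\cW_N$, we have $b\le2\max(1,a)\le2\sqrt{2N}$. Hence $8N^2I\preceq B_b\preceq40N^3I$. Lemma~\ref{lstep}(a) with $\kappa=20b^2$ now gives
\[
\|\hat p_t-p_t\|^2\le\frac{5N\gamma_t}{10^7N^7}\le\Big(\frac{\zeta_t}{12N}\Big)^2 .
\]
By Lemma~\ref{lstep}(c), the test is passed. The costs up to this value of $b$ form a geometric series with sum $O(b^2\log N)$.\fin

Let $F_t(\alpha)=\max_{U\in\cU}\{\cL(\alpha,U)-\eta_th(U)\}$. Then $F-\gamma_t/4\le F_t\le F$, and $U_t$ attains $F_t(p_t)$ for every $t\ge0$. Define
\[
v_t=p_{t-1}+N(p_t-p_{t-1}),\qquad\Psi_t=F_t(p_t)+\frac{\gamma_t}4-F^*+\|v_t-\alpha^*\|^2 .
\]
Since $U^*\succeq I$, inequality~\eqref{breg} gives $F(p)-F^*\ge\cL(p,U^*)-F^*\ge\|p-\alpha^*\|^2$. Therefore
\begin{equation}\label{psi}
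\Psi_t\ge\|p_t-\alpha^*\|^2+\|v_t-\alpha^*\|^2 .
\end{equation}

\begin{lem}[potential]\label{pot}
We have $\Psi_0\le\gamma_0$. For every $t\ge1$, the bounds~\eqref{acc} hold and
\begin{equation}\label{rec}
\Psi_t+\tau\|p_t-c_t\|^2+\frac{\eta_{t-1}}2\Delta_h(U_t,U_{t-1})\le(1-\theta)\Psi_{t-1}+\frac\theta2\gamma_{t-1}\le\gamma_t .
\end{equation}
\end{lem}
\textit{Proof.}
By~\eqref{breg}, $\|\alpha^{\rm in}-\alpha^*\|^2\le\cL(\alpha^*,U^{\rm in})-G(U^{\rm in})\le g$. Lemma~\ref{lstep}(a) gives $F(p_0)-F^*+\|p_0-\alpha^*\|^2\le2N^3g$. As $v_0=p_0$, we get $\Psi_0\le\gamma_0$.

Assume that $\Psi_{t-1}\le\gamma_{t-1}$ and that~\eqref{acc} holds at all earlier iterations. Put $f=\cL(\cdot,U_t)-\eta_th(U_t)$. Then $f-\|\cdot\|^2$ is convex, $f(p_t)=F_t(p_t)$ and $f(\alpha^*)\le F^*$. Moreover, $p_t$ minimizes $f+\tau\|\cdot-c_t\|^2$.

Let $\beta=(1-\theta)p_{t-1}+\theta\alpha^*$, so that $N(\beta-p_t)=\alpha^*-v_t$. Since $1+\tau=N^2$, inequality~\eqref{breg} and the convexity of $f-\|\cdot\|^2$ give
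\begin{multline}\label{three}
F_t(p_t)+\tau\|p_t-c_t\|^2+\|v_t-\alpha^*\|^2\le f(\beta)+\tau\|\beta-c_t\|^2\\
\le(1-\theta)f(p_{t-1})+\theta F^*-\theta(1-\theta)\|p_{t-1}-\alpha^*\|^2+\tau\|\beta-c_t\|^2 .
\end{multline}

We first bound the last term. The definition of $c_t$ gives $N(\beta-c_t)=\xi+e$, where
\[
\xi=\frac{(\alpha^*-v_{t-1})+\theta(\alpha^*-p_{t-1})}{1+\theta}
\]
and
\[
\|e\|\le N\big(2\|\hat p_{t-1}-p_{t-1}\|+\|\hat p_{t-2}-p_{t-2}\|\big)\le4N\zeta_{t-1}=\frac{\theta\sqrt{\gamma_{t-1}}}{25}.
\]
By~\eqref{psi}, $\|\xi\|^2\le\gamma_{t-1}$, so $2\|\xi\|\|e\|+\|e\|^2\le\theta\gamma_{t-1}/4$. Using $\tau/N^2=1-\theta^2$ and the convexity of $\|\cdot\|^2$, we obtain
\begin{equation}\label{mom}
\tau\|\beta-c_t\|^2\le(1-\theta)\|v_{t-1}-\alpha^*\|^2+\theta(1-\theta)\|p_{t-1}-\alpha^*\|^2+\frac\theta4\gamma_{t-1}.
\end{equation}

Next, $f(p_{t-1})$ evaluates the previous point with the new weights. As $U_{t-1}$ attains $F_{t-1}(p_{t-1})$, inequality~\eqref{breg} and the bound $h\le\bar h$ give
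\begin{equation}\label{slack}
f(p_{t-1})\le F_{t-1}(p_{t-1})-\eta_{t-1}\Delta_h(U_t,U_{t-1})+\frac{\gamma_{t-1}-\gamma_t}4 .
\end{equation}
Substituting~\eqref{mom} and~\eqref{slack} into~\eqref{three} yields
\[
\Psi_t+\tau\|p_t-c_t\|^2+(1-\theta)\eta_{t-1}\Delta_h(U_t,U_{t-1})\le(1-\theta)\Psi_{t-1}+\frac\theta4(\gamma_t+\gamma_{t-1}).
\]
This implies~\eqref{rec}, because $\theta\le1/2$. In particular $\Psi_t\le\gamma_t$ and $\|p_t-c_t\|^2\le\gamma_t$. Lemma~\ref{inner} then gives~\eqref{acc} at iteration $t$, which completes the induction.\fin

\noindent\textit{Proof of Proposition~\ref{core}.}
Dividing~\eqref{rec} by $\gamma_t=(1-\theta/2)\gamma_{t-1}$ gives
\[
\frac{\Psi_t}{\gamma_t}+\frac{\Delta_h(U_t,U_{t-1})}{8\bar h}\le\frac{\Psi_{t-1}}{\gamma_{t-1}}+\theta .
\]
Hence $\sum_{t\le t_f}\Delta_h(U_t,U_{t-1})\le8\bar h(1+t_f/N)$, and Lemma~\ref{ent} gives~\eqref{move}. By~\eqref{acc}, the number $a$ in Lemma~\ref{inner} is at most $1+\|\sigma(U_t)-\sigma(U_{t-1})\|_F$. Since $t_f\ge N$, the total number of rounds is $O(t_f\log^2N)$.

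By~\eqref{acc} and~\eqref{psi}, $\|\hat p_{t_f}-\alpha^*\|^2\le4\gamma_{t_f}$. For the last step, Lemma~\ref{lstep}(b) and (c) with $\kappa=2N^3$ give $F^*-G(U)\le64N^6\gamma_{t_f}$. The choice of $t_f$ ensures that $64N^6\gamma_{t_f}\le\delta g$.\fin

\section{Convergence of Algorithm 1}\label{app:C}

\begin{lem}\label{center}
If $(W,\Gamma)$ is centered, one iteration of Algorithm 1 produces a centered pair $(W',3\Gamma/4)$ in $O(N\log^3(2m))$ rounds.
\end{lem}
\textit{Proof.}
\textbf{The exact minimizer.} Let $\bar S$ minimize $\Phi=\tJ-\mu\log\det$ on $\cS_W\subset\cS$. For $Z\in\cS_W$, first-order optimality gives $\tJ(Z)-\tJ(\bar S)\ge\mu(\tr(\bar S^{-1}Z)-m)$. Take $Z=(W+S)/2$ with $S\in\cS$. By convexity of $\tJ$,
\[
\tJ(\bar S)+\frac\mu2\tr(\bar S^{-1}S)\le\frac{\tJ(W)+\tJ(S)}2+\frac\Gamma8 .
\]
We apply this first to an optimal $S$, and then to any $S$ with $\tJ(S)\le J^*+\Gamma$. This gives
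\begin{equation}\label{bar}
\tJ(\bar S)\le J^*+\tfrac58\Gamma,\qquad\tr(\bar S^{-1}S)\le18m\quad\text{whenever }\tJ(S)\le J^*+\Gamma .
\end{equation}
Since $(W,\Gamma)$ is centered, $\bar S\in\cS'$. Also $W\in\cS'$. By the inequality of arithmetic and geometric means, $\det(W^{-1}\bar S)\le36^m$. Hence $\Phi(W)-\Phi(\bar S)\le\Gamma+\mu m\log36\le2\Gamma$.

\textbf{Proposition~\ref{core} applies.} The set $\cC$ is compact, and it is convex by operator concavity. So $\cU$ is compact and convex, and $\rho$ is convex and l.s.c. Every $S\in\cS'$ satisfies $S\succeq W/2$. By operator monotonicity $U_S\succeq I$, and thus $(U_S,S)\in\cC$. For $(U,S)\in\cC$, inequality~\eqref{alt} gives
\[
\tr U^r\le\tr U_S^r\le2\tr(W^{-1}S)\le72m\le N^{2r+1}.
\]
Since $(s-N^2)_+\le s^r/N^{2r-2}$ for $s\ge0$, we conclude that $\cU\subset\cW_N$.

By~\eqref{J}, $-G(U)=J(PUP)+\rho(U)$. Thus $-G(U_S)\le\Phi(S)$ for $S\in\cS'$. Conversely, if $S$ attains $\rho(U)$, then $\Phi(S)\le-G(U)$, because $J$ is nonincreasing. It follows that $F^*=-\Phi(\bar S)$, and that $U_W=2^{1/r}I$ has gap at most $2\Gamma$. Proposition~\ref{core} therefore yields, within the stated number of rounds, a matrix $W'\in\cS'$ with
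\[
\Phi(W')-\Phi(\bar S)\le2\delta\Gamma=\mu/10 .
\]

\textbf{The new pair is centered.} Let $s_1,\dots,s_m$ be the eigenvalues of $\bar S^{-1}W'$. By~\eqref{breg}, $\sum_i(s_i-1-\log s_i)\le1/10$. So every $s_i$ lies in $[1/2,2]$. Consequently $W'^{-1}\preceq2\bar S^{-1}$, and
\[
\tJ(W')\le\tJ(\bar S)+\mu/10+\mu m\log2\le\tJ(\bar S)+\Gamma/8 .
\]
Together with~\eqref{bar}, these two inequalities prove the claim.\fin

\noindent\textit{Proof of Theorem~\ref{main}.}
The initial $W$ maximizes $\log\det$ on $\cS$, so $\tr(W^{-1}S)\le m$ for all $S\in\cS$. As $J^*\ge0$, either $\Gamma=0$ and $W$ is optimal, or the initial pair is centered.

The same trace bound gives $S\preceq mW$, and hence $S^{1/r}\preceq mW^{1/r}$. Since $\cE\ge0$, the first formula in~\eqref{J} shows that $J(D/m)\le mJ(D)$. Thus the initial $\Gamma$ is at most $mJ^*$. By Lemma~\ref{center}, the final pair is centered with $\Gamma\le\eps J^*$. The count follows from $N\le6m^{1/(2r+1)}$.\fin

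\noindent\textit{Proof of Corollary~\ref{qc}.}
Take $r=1$, and let $\cS$ be the nonnegative diagonal matrices of trace one. Put $\Lambda(\alpha,S)=\phi(\alpha)+\sum_kS_{kk}q_k(\alpha)$ and $\tJ(S)=-\min_\alpha\Lambda(\alpha,S)$. Then $-J^*=\min(\phi+\max_kq_k)$, and $(I/M,\Gamma_0)$ is centered.

Replace $\cC$ by the graph of $S\mapsto U_S$ over $\cS'$, which is convex because $r=1$. Include the affine parts of the $q_k$ in $z$ and $\rho$. Now $-G(U_S)=\Phi(S)$ exactly, so Lemma~\ref{center} holds without monotonicity of $\tJ$. After $j=O(\log(2/\eps))$ iterations we have $6\Gamma\le\eps\Gamma_0$ and $W\succeq2^{-j}I/M$.

Let $(\bar\alpha,\bar S)$ be a saddle point of $\Lambda+\mu\log\det$ on $\cH\times\cS_W$. It is also a saddle point on $\cH\times\cS'$. Run Algorithm 2 once more, with $\delta=2^{-j-2}/M$. In the original scaling, it returns $\alpha$ with $\|\alpha-\bar\alpha\|^2_{W/2}\le2\delta\Gamma$, so $\|\alpha-\bar\alpha\|^2_I\le\Gamma$. Take one $I$-step from $\alpha$ on $\cS_W$. By Lemma~\ref{lstep}(a),
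\[
\Lambda(\alpha^+,Z)+\mu\log\det Z\le-\Phi(\bar S)+\Gamma\qquad(Z\in\cS_W).
\]
For $S\in\cS$, choose $Z=\bar S/2+(W+S)/4\succeq\bar S/2$. This gives
\[
-\tfrac12\tJ(\bar S)-\tfrac14\tJ(W)+\tfrac14\Lambda(\alpha^+,S)\le\Lambda(\alpha^+,Z)\le-\tJ(\bar S)+\tfrac98\Gamma .
\]
Hence $\Lambda(\alpha^+,S)\le-J^*+6\Gamma$ for every $S\in\cS$, as required.\fin

\section{Proofs of the Lower Bounds}\label{app:D}

Here $\|\cdot\|$ is the norm of $\cH$, and $a\otimes a$ is the operator $u\mapsto\langle a,u\rangle a$. Put $s=M^{1-1/r}\ge1$. Every feasible $d$ satisfies $\|d\|_1\le s$. Note also that $L\le M/2$.

\textbf{The instances.} Take orthonormal vectors $e_1=y,e_2,\dots,e_{L+1}$, distinct indices $k_1,\dots,k_L$, and numbers $\theta_t\in[0,1/2]$. With $a_0=0$, define
\begin{equation}\label{chain}
a_t=e_t-e_{t+1}-\theta_{t-1}a_{t-1},\qquad\K_{k_t}=I+\frac M4\,a_t\otimes a_t\qquad(1\le t\le L).
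\end{equation}
All other kernels equal $I$. The instance \emph{truncated at $t$} keeps only the first $t$ rank-one terms.

We claim that every such instance satisfies
\begin{equation}\label{opt}
J^*\le\frac{36}{sL}.
\end{equation}
For $u\in\cH$, write $u_t=\langle u,e_t\rangle$. Since $e_t-e_{t+1}=a_t+\theta_{t-1}a_{t-1}$, we have $\sum_t(u_t-u_{t+1})^2\le\frac94\sum_t\langle a_t,u\rangle^2$. Averaging the inequality $u_1^2\le2u_i^2+2L\sum_t(u_t-u_{t+1})^2$ over $i\le L$ gives
\[
u_1^2\le\frac2L\|u\|^2+\frac{9L}2\sum_t\langle a_t,u\rangle^2 .
\]
The vector $d=\frac12\big(M^{-1/r}\mathbf 1+L^{-1/r}\mathbf 1_{\{k_1,\dots,k_L\}}\big)$ is feasible. Since $ML^{-1/r}\ge sL^2$,
\[
\langle\K(d)u,u\rangle\ge\frac s2\|u\|^2+\frac{sL^2}8\sum_t\langle a_t,u\rangle^2\ge\frac{sL}{36}\,u_1^2 .
\]
As $J(d)=\max_u\{2u_1-\langle(I+\K(d))u,u\rangle\}$, this proves~\eqref{opt}.

Now suppose that $i\le L$ and that $\theta_t=0$ for $t\ge i$. The vector $u=e_1+\dots+e_i$ satisfies $\langle a_i,u\rangle=1$, and $\langle a_t,u\rangle=0$ for $t\ne i$. By the Cauchy--Schwarz inequality, every feasible $\hat d$ satisfies
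\begin{equation}\label{cut}
J(\hat d)\ge\frac{1}{\langle(I+\K(\hat d))u,u\rangle}\ge\frac1{2si+M\hat d_{k_i}/4}.
\end{equation}

\medskip\noindent\textit{Proof of Theorem~\ref{det}.}
We may assume that exactly $R$ queries are made. We may also assume $R+1\le L$, since otherwise the claim is trivial. We build the instance while the algorithm runs.

At query $t$, with set $Z_t$, choose a unit vector $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to $Z_1,\dots,Z_t$. This defines $a_t$ through~\eqref{chain}. For a product query, let $k_t$ be any unused index and put $\theta_t=0$. For a solve query with weights $w$, let $k_t$ be an unused index of least weight and put
\[
\theta_t=\frac{Mw_{k_t}}{4(1+\|w\|_1)}\le\frac M{4(M-t+1)}\le\frac12 .
\]
In both cases, answer according to the instance truncated at $t$.

When the algorithm returns $\hat d$, let $k_{R+1}$ be an unused index that minimizes $\hat d_k$. Then $M\hat d_{k_{R+1}}/4\le s/2$. Complete the instance with arbitrary unused indices, with $\theta_t=0$ for $t>R$, and with new orthonormal vectors orthogonal to all the $Z_t$.

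We check that the answers are exact for the complete instance. For a product query, put $X_t=Z_t$. For a solve query, put $X_t=A_t^{-1}Z_t$, where $A_t$ is $I+\K(w)$ for the instance truncated at $t$. It suffices to show that $a_j\perp X_t$ for all $j>t$, since the omitted terms then vanish on $X_t$.

The set $X_t$ lies in the span of $Z_t,e_1,\dots,e_{t+1}$. So $e_j\perp X_t$ for $j\ge t+2$. Moreover $e_{t+1}-\theta_ta_t\perp X_t$. This is clear for a product query. For a solve query it follows from $e_{t+1}\perp Z_t$ and the identity
\[
A_te_{t+1}=(1+\|w\|_1)(e_{t+1}-\theta_ta_t).
\]
Thus $a_{t+1}\perp X_t$, and~\eqref{chain} gives $a_j\perp X_t$ for all $j>t$ by induction.

The algorithm therefore returns $\hat d$ on the complete instance. By~\eqref{cut} with $i=R+1$, we have $J(\hat d)\ge1/(3s(R+1))$. Comparison with~\eqref{opt} proves the theorem.\fin

\noindent\textit{Proof of Theorem~\ref{rand}.}
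We may assume $Rl+1\le L$. Use~\eqref{chain} with all $\theta_t=0$, so that $a_j=e_j-e_{j+1}$. Draw the indices $k_j$ uniformly without replacement. Independently, draw $e_2,\dots,e_{L+1}$ as a uniform orthonormal family in a subspace of $y^\perp$ of large finite dimension $n'$.

In the \emph{ideal run}, batch $t$ is answered according to the instance truncated at $tl$. Put $i=(t-1)l+1$. Condition on the coins of the algorithm, on $k_1,\dots,k_{i-1}$ and on $e_1,\dots,e_i$. This fixes the queries of batch $t$. Consider one of them, with $\|z\|=1$, and let $z'$ be the projection of $z$ on the span of $e_{i+1},\dots,e_{L+1}$. Then $\mathbb E\|z'\|^2\le L/(n'-L)$.

For a product query, the relative error of the ideal answer is at most $M\|z'\|$, because $\K_k\succeq I$.

For a solve query, divide the operator by $1+\|w\|_1$. It becomes
\[
A=I+\sum_{j\le L}\omega_j\,a_j\otimes a_j,\qquad\omega_j=\frac{Mw_{k_j}}{4(1+\|w\|_1)},\qquad I\preceq A\preceq MI .
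\]
Let $A'$ be its truncation at $tl$, and let $u=A'^{-1}(z-z')$. Then $\|u\|\le1$, and $u_j=0$ for $j>tl+1$. For $i\le j\le tl$, summing coordinates $j+1,\dots,tl+1$ of the equation $A'u=z-z'$ gives
\[
\omega_j(u_j-u_{j+1})=u_{j+1}+\dots+u_{tl+1}.
\]
If $u_{tl+1}\ne0$, backward induction shows that $u_i,\dots,u_{tl+1}$ have the same sign and that $|u_{j+1}|\le\omega_j|u_j|$. So in all cases $|u_{tl+1}|\le\pi$, where $\pi=\prod_{j=i}^{tl}\omega_j$. Each of these $l$ factors has conditional mean at most $1/2$ given the preceding indices. Hence $\mathbb E\pi\le2^{-l}$.

Since $(A-A')u=\omega_{tl+1}u_{tl+1}a_{tl+1}$, we get $\|A^{-1}z-A'^{-1}z\|\le M\pi+2\|z'\|$. Also $\|A^{-1}z\|\ge1/M$. For $n'$ large enough, the expected relative error of either kind of query is therefore at most $2M^22^{-l}$. There are at most $MQ$ queries. By Markov's inequality and the choice of $l$, all ideal answers are $\nu$-accurate with probability at least $3/4$.

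Let the oracle give the ideal answer when it is $\nu$-accurate, and the exact answer otherwise. In the ideal run, $k_{Rl+1}$ is uniform among the unused indices, given everything the algorithm has seen. So $M\hat d_{k_{Rl+1}}/4$ has mean at most $s/2$, and it is at most $2s$ with probability at least $3/4$. With probability at least $1/2$, both events hold. The real run then equals the ideal run, and~\eqref{cut} gives $J(\hat d)\ge1/(4s(Rl+1))$. Comparing with~\eqref{opt}, and fixing an instance by averaging, completes the proof.\fin

\end{document}
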